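# Achievable distributional robustness beyond linear predictors: when partial identifiability forces linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kostin, Gnecco and Yang characterized the best achievable robustness under additive shifts when the robust risk is only partially identified. For strong shifts in directions unseen during training, their minimax quantity is an affine function of the shift strength. It is a minimum over linear predictors, although their model allows an arbitrarily nonlinear regression function. We determine how much all measurable predictors can gain in this regime. The slope cannot be improved. The intercept can be reduced at best to a fraction $\min\{1,t\}$ of its value, where $t$ is the shift-to-noise ratio in the remaining directions, and an explicit construction shows that this fraction is sharp. For $t>1$, bounded noise and at least two unseen directions, a linear predictor is *exactly* minimax beyond a finite, dimension-free threshold, whatever the regression function. Partial identifiability is the cause: with an identified robust risk, the conclusion fails even for arbitrarily large $t$.

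## 1 Introduction

A prediction model is often deployed on a distribution that differs from those it was trained on. Causality-oriented methods such as anchor regression [2] and DRIG [3] handle this by minimizing the largest risk over a set of shifted distributions. Their guarantees cover shifts in directions that varied during training. For shifts in other directions, the robust risk depends on parameters that the training distributions do not determine.

Kostin, Gnecco and Yang [1] therefore maximize over these parameters as well, and call the result the *worst-case robust risk*. For linear structural equations with additive shifts, they show that its minimum is

$$\mathfrak M=c^2\gamma'+V_{\rm lin}\tag{1}$$

once the strength $\gamma'$ of the unseen shifts is large enough. Here $c$ bounds the unidentified part of the causal parameter, and the intercept $V_{\rm lin}$ does not depend on $\gamma'$. The minimizer abstains from using the unseen directions.

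The quantity $\mathfrak M$ is intended as a limit for every algorithm, but the minimum in [1] runs over linear predictors. This is a substantive restriction. Hidden confounding is arbitrary in the model, so the unshifted distribution of covariates and target can be any centered distribution with nonsingular covariance. For example, the target can be a deterministic function of covariates with which it is uncorrelated. A learner who sees the training distributions knows this function. We therefore ask:

> *How far can (1) be improved by a predictor that may be nonlinear and may use the entire training distributions?*

The answer depends on a single number $t$, the shift-to-noise ratio outside the unseen directions. For every noise distribution, we show that the minimax quantity over all measurable predictors is $c^2\gamma'+V^\star+o(1)$. We give a variational formula for $V^\star$ and prove that

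$$\min\{1,t\}\,V_{\rm lin}\le V^\star\le V_{\rm lin}.$$

Both bounds are sharp. Thus, for $t\ge1$, strong unseen shifts make nonlinearity useless *even in the seen directions*. For $t>1$, bounded noise and at least two unseen directions, the term $o(1)$ vanishes beyond a finite threshold.

The closest earlier results come from the theory of jamming, where an adversary can force the optimal estimator of a signal to be linear if two characteristic functions match [8, 9]. Our target may be a nonlinear function of the signal, and no matching condition is needed. The adversary instead uses the unidentified parameter to cancel the nonlinear part of the target.

Section 2 describes the setting, Section 3 states the results, and Section 4 illustrates them. Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Setting

### 2.1 Data distribution and additive shifts

We use the model of [1]. In environment $e$,

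$$X_e=A_e+\eta,\qquad Y_e=\beta^{\star\top}X_e+\xi,$$

where $X_e\in\mathbb R^d$ and the shift $A_e$ is independent of $(\eta,\xi)$. The noise $(\eta,\xi)$ has the same distribution in all environments. It is centered and has a finite, nonsingular covariance matrix. The training environments include a reference environment with $A_0=0$. We write $|\cdot|$ for the Euclidean norm and assume $|\beta^\star|\le C$.

Let $\mathcal S$ be the range of $\sum_e\mathbb E[A_eA_e^\top]$, summed over the training environments. Let $\beta^{\mathcal S}$ be the projection of $\beta^\star$ onto $\mathcal S$, and put $c=(C^2-|\beta^{\mathcal S}|^2)^{1/2}$. This is $C_{\rm ker}$ in [1].

A test shift $A$, independent of the noise, is *admissible* if

$$\mathbb E[AA^\top]\preceq M_{\rm test}=\gamma M_{\rm seen}+\gamma'RR^\top .$$

Here $M_{\rm seen}\succeq0$ has range in $\mathcal S$, and $R$ has $k\ge1$ orthonormal columns in $\mathcal S^\perp$. We assume $s=d-k\ge1$ and rotate so that these columns are the last $k$ coordinate vectors. In $\mathbb R^s\times\mathbb R^k$ we write

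$$\eta=(Z,U),\qquad A=(A_1,A_2),\qquad M_{\rm test}=\Gamma\oplus\gamma'I_k .$$

From now on, subscripts on $A$ denote these two blocks. Let $\Sigma_Z$ and $\Sigma_U$ be the covariance matrices of $Z$ and $U$. The **shift-to-noise ratio** is

$$t=\max\{\lambda\ge0:\ \Gamma\succeq\lambda\Sigma_Z\}.$$

If $R$ spans $\mathcal S^\perp$ and $M_{\rm seen}$ is the pooled second moment of the training shifts, then $t$ is a positive multiple of $\gamma$.

### 2.2 The worst-case robust risk of a general predictor

Put $W=Y_0-\beta^{\mathcal S\top}X_0$. The joint distribution of $(Z,U,W)$ is identified.

For $\alpha\in\mathcal S^\perp$, the model with coefficient $\beta^{\mathcal S}+\alpha$ and noise $(\eta,W-\alpha^\top\eta)$ reproduces all training distributions, since the training shifts are orthogonal to $\alpha$. No other model does: by [1, Proposition 1] its coefficient must lie in $\beta^{\mathcal S}+\mathcal S^\perp$, and the reference environment then determines its noise.

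We require equality of distributions, whereas [1] requires equality of the first two moments. This makes no difference for linear predictors and strengthens our lower bounds.

In the model indexed by $\alpha$, the test target is $Y=\beta^{\mathcal S\top}X+W+\alpha^\top A$. For admissible $A$, only the last $k$ coordinates of $\alpha$ matter. Write a predictor as $x\mapsto\beta^{\mathcal S\top}x+f(x)$. Its worst-case robust risk is then

$$\mathfrak R(f)=\sup_{\alpha\in\mathbb R^k,\ |\alpha|\le c}\ \sup_{A\text{ admissible}}\mathbb E\big(W+\alpha^\top A_2-f(\eta+A)\big)^2 .$$

We compare the two minimax quantities

$$\mathfrak M=\inf_{f\text{ linear}}\mathfrak R(f),\qquad \mathfrak M^\star=\inf_{f\text{ Borel}}\mathfrak R(f).$$

By Jensen's inequality, randomized predictors cannot improve on $\mathfrak M^\star$.

For $f(z,u)=\ell^\top z+\ell'^\top u$, direct computation gives the formula of [1, Theorem 3.1]:

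$$\mathfrak R(f)=\gamma'(c+|\ell'|)^2+\ell^\top\Gamma\ell+\mathbb E(W-\ell^\top Z-\ell'^\top U)^2 .$$

Define

$$V_{\rm lin}=\min_\ell\big\{\mathbb E(W-\ell^\top Z)^2+\ell^\top\Gamma\ell\big\}.$$

The minimizer is $\ell_\star=(\Sigma_Z+\Gamma)^{-1}\mathbb E[ZW]$. We also put

$$W_\star=W-\ell_\star^\top Z,\qquad \rho=\mathbb E[UW_\star].$$

The subgradient condition at $(\ell_\star,0)$ shows that (1) holds whenever $c\gamma'\ge|\rho|$.

### 2.3 Mean-linear predictors

A Borel function $g:\mathbb R^s\to\mathbb R$ defines a predictor that abstains in the unseen directions. Its robust risk without unseen shifts is

$$\mathcal R_\Gamma(g)=\sup_{\mathbb E[A_1A_1^\top]\preceq\Gamma}\mathbb E\big(W-g(Z+A_1)\big)^2 .$$

**Definition 1 (Mean-linearity).** The function $g$ is *mean-linear* if there is an $\ell\in\mathbb R^s$ such that $g(Z+a)$ is integrable and

$$\mathbb E\,g(Z+a)=\ell^\top a\qquad\text{for all }a\in\operatorname{range}\Gamma .$$

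We put $V^\star=\inf\{\mathcal R_\Gamma(g):g\text{ mean-linear}\}$.

## 3 Theoretical results for general predictors

### 3.1 Minimax robustness results

**Theorem 3.1.** *Let $c>0$. For every noise distribution and every $\Gamma$, the following hold.*

*(a) For all $\gamma'\ge0$, we have $c^2\gamma'\le\mathfrak M^\star\le c^2\gamma'+V^\star$. Moreover,*

$$\lim_{\gamma'\to\infty}\big(\mathfrak M^\star-c^2\gamma'\big)=V^\star .$$

*(b) We have $\min\{1,t\}\,V_{\rm lin}\le V^\star\le V_{\rm lin}$.*

*In particular, if $t\ge1$, then $\mathfrak M-\mathfrak M^\star\to0$ as $\gamma'\to\infty$.*

The proof is in Appendix B.1. One might expect the intercept to be the infimum of $\mathcal R_\Gamma(g)$ over all $g$. However, a second-moment bound does not restrict nonlinear dependence between $A_1$ and $A_2$. The adversary can therefore correlate $\alpha^\top A_2$ with the nonlinear part of the bias $\mathbb E[g(Z+A_1)\mid A_1]$. This adds a risk of order $c\sqrt{\gamma'}$, which forces mean-linearity. If $t\ge1$, the adversary can also afford to add an independent copy of $Z$. Against that shift, no mean-linear predictor beats its linear part.

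The next result replaces the limit by an exact equality.

**Theorem 3.2 (Exact optimality of a linear predictor).** *Let $c>0$, $t>1$ and $k\ge2$. Let $\Pi$ be the projection onto a two-dimensional subspace of $\mathbb R^k$ that contains $\rho$.*

*(a) Suppose that $|\Pi U|\le b_U$ and $|W|+|\ell_\star^\top Z|\le b_W$ almost surely. There is an absolute constant $K$ such that*

$$\gamma'\ge K\Big(\frac t{t-1}\|\Sigma_U\|_{\rm op}+b_U^2+\frac{b_W^2}{c^2}\Big)\tag{2}$$

*implies $\mathfrak M^\star=\mathfrak M=c^2\gamma'+V_{\rm lin}$.*

*(b) Without boundedness, let $\zeta=(\eta,W)$. There are $K',\epsilon>0$, independent of $\gamma'$, such that for all large $\gamma'$,*

$$0\le\mathfrak M-\mathfrak M^\star\le K'\,\mathbb E\big[|\zeta|^2\,\mathbf 1\{|\zeta|>\epsilon\sqrt{\gamma'}\}\big].$$

We prove this in Appendix B.2 by constructing a least favorable joint distribution of $\alpha$ and $A$. Under (2), the worst-case robust predictor of [1] is minimax among all measurable predictors, although it uses only second moments. No smoothness or shape assumption is made on $\mathbb E[Y_0\mid X_0]$. For sub-Gaussian noise, part (b) shows that the possible gain is exponentially small in $\gamma'$.

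### 3.2 When nonlinear predictors improve on linear ones

Neither the factor $t$ nor the threshold $t=1$ in Theorem 3.1 can be improved.

**Theorem 3.3 (Sharpness).**

*(a) For all $t\in(0,1)$ and $\varepsilon>0$, there is an instance with bounded noise and shift-to-noise ratio $t$ such that, for all $c,\gamma'\ge0$,*

$$\mathfrak M=c^2\gamma'+1,\qquad \mathfrak M^\star\le c^2\gamma'+t+\varepsilon .$$

*(b) Fix any nonsingular covariance matrix for $(Z,U,W)$ and any $\Gamma$ with $t<1$. Some bounded distribution with this covariance matrix has $V^\star<V_{\rm lin}$.*

The proof is in Appendix B.3. Consequently, for given second moments and $c>0$, formula (1) is asymptotically valid for all predictors and all noise distributions **if and only if $t\ge1$**.

For a fixed distribution of $Z$, much weaker seen shifts can suffice.

**Proposition 3.4.** *If the characteristic function of $Z$ has no real zero, then $V^\star=V_{\rm lin}$ for every $W$ and every $\Gamma\succ0$. If it has a real zero, then $V^\star<V_{\rm lin}$ for some $W$ and some $\Gamma\succ0$.*

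The proof is in Appendix B.4. The first case includes all infinitely divisible distributions.

## 4 Examples

Every centered distribution of $(Z,U,W)$ with nonsingular covariance, together with every $\Gamma$ and $c$, arises in the model. Take $\beta^\star=0$, $\xi=W$, $C=c$, and one training shift with second moment $\Gamma\oplus0$. In both examples below, $s=1$, $\Gamma=\gamma$, and $U$ is a vector of independent random signs, independent of $(Z,W)$.

**An irrelevant covariate can make an exact relation useless.** Let $Z\sim\mathcal N(0,1)$ and $W=Z^2-1$. The function $g_T(z)=\min\{z^2,T^2\}-1$ is $2T$-Lipschitz, so

$$\mathcal R_\Gamma(g_T)^{1/2}\le\|W-g_T(Z)\|_{L^2}+2T\sqrt\gamma .$$

Without unseen shifts, $\mathfrak M^\star$ therefore tends to zero as $\gamma\to0$. In contrast, Proposition 3.4 gives $V^\star=V_{\rm lin}=\mathbb EW^2=2$ for every $\gamma>0$. If $c>0$ and the possible shifts of $U$ grow, no predictor retains an advantage over $f=0$.

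**Partial identifiability is needed.** Let $Z$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $W=b(1-2Z^2)$ with $b>0$, and let $\gamma\ge1$. Then $t=2\gamma$, $\ell_\star=0$, $\rho=0$, and $\mathfrak M=c^2\gamma'+b^2$.

With $\omega=\gamma^{-1/2}$, every admissible shift satisfies

$$\mathbb E[W\cos(\omega(Z+A_1))]=\frac b2(1-\cos\omega)\,\mathbb E\cos(\omega A_1)\ge\frac b{12\gamma}.$$

Here we used $1-\cos\omega\ge\omega^2/3$ and $\cos x\ge1-x^2/2$. For $f(z,u)=\lambda\cos(\omega z)$ with $\lambda\ge0$, it follows that

$$\mathfrak R(f)\le\mathfrak M-2\lambda\Big(\frac b{12\gamma}-c\sqrt{\gamma'}\Big)+\lambda^2 .$$

Hence $\mathfrak M^\star<\mathfrak M$ whenever $c\sqrt{\gamma'}<b/(12\gamma)$. In the identified cases $c=0$ and $\gamma'=0$, linear predictors are thus suboptimal however large $t$ is. Taking $\gamma=1$ also shows that the term $b_W^2/c^2$ in (2) is necessary up to its constant.

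## 5 Conclusion and future directions

For strong unseen shifts, nonlinear predictors cannot change the slope of the minimax quantity of [1]. They can reduce its intercept to a fraction arbitrarily close to $\min\{1,t\}$, and no further. Whether an asymptotic gain is ruled out for every noise distribution can be checked from second moments alone.

Our results concern population distributions. The lower bounds use the full robustness set of [1], which allows dependence between seen and unseen shifts, and may fail if these shifts are known to be independent. Exact equality at a finite threshold is proved only for $t>1$, $k\ge2$, and under the bounds in Theorem 3.2(a). It remains open to characterize exact equality in the other cases and to determine $\mathfrak M^\star$ for moderate $\gamma'$.

# Appendix

## A Extended related work

**Bounded shifts.** The guarantees for anchor regression [2] and DRIG [3], and the minimax results of [1], compare linear predictors. Jalaldoust, Bellot and Bareinboim [4] study a related worst case over compatible structural causal models. We are not aware of an earlier analysis of the problem in [1] over all predictors and general noise distributions.

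**Nonlinear predictors.** Minimax properties of causal and invariant predictors in nonlinear classes are studied in [5, 6, 7]. The closest is the boosted control function [6], an invariant predictor that is worst-case optimal under arbitrarily strong shifts in seen directions. Here the seen shifts remain bounded, and the optimal predictor is generally not invariant.

**Jamming.** Attacking a signal with an independent copy of itself is the classical symmetrization argument for arbitrarily varying channels [10]. It underlies the threshold at equal signal and jammer power in [11], which is analogous to our $t=1$.

Akyol, Viswanatha and Rose [8] show that the optimal estimator of a scalar signal in independent noise is linear exactly when one characteristic function is a suitable power of the other. Akyol, Rose and Başar [9] use this to solve a jamming game. That mechanism does not extend to nonlinear targets, as our second example shows. Our additional step cancels the target through the unidentified parameter while preserving the second moment of the shift conditional on that parameter.

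**Classical tools.** The compactness step in Theorem 3.1 is in the spirit of the Hunt–Stein theorem [12]. The completeness statement behind Proposition 3.4 is a case of the Wiener–Beurling Tauberian theorem [13]; see [14] for completeness of location families. We include its standard proof in the form we need.

## B Proofs

All auxiliary random variables are independent of $(Z,U,W)$. Applying a shift only with probability $p$ shows that

$$\mathcal R_{p\Gamma}(g)\ge p\,\mathcal R_\Gamma(g),\qquad 0<p\le1.\tag{3}$$

We call $h:\mathbb R^s\to\mathbb R$ *null* if $\mathbb Eh(Z+a)=0$ for all $a\in\mathbb R^s$.

### B.1 Proof of Theorem 3.1

**Upper bound.** This step also holds for $c=0$. Let $g$ be mean-linear with slope $\ell$ and $\mathcal R_\Gamma(g)<\infty$. Put $v(a)=\operatorname{Var}(W-g(Z+a))$. For admissible $A$ and $|\alpha|\le c$, the risk of $g$ is

$$\mathbb Ev(A_1)+\mathbb E(\alpha^\top A_2-\ell^\top A_1)^2\le\mathbb Ev(A_1)+\ell^\top\Gamma\ell+c^2\gamma' .$$

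Consider the shift that equals $A_1$ with probability $1-p$ and is otherwise centered Gaussian with covariance $(\Gamma-(1-p)\mathbb E[A_1A_1^\top])/p$. Its second moment is exactly $\Gamma$, so

$$\mathcal R_\Gamma(g)\ge(1-p)\mathbb Ev(A_1)+\ell^\top\Gamma\ell .$$

Letting $p\to0$ gives $\mathfrak R(g)\le c^2\gamma'+\mathcal R_\Gamma(g)$. Hence $\mathfrak M^\star\le c^2\gamma'+V^\star$.

**A family of attacks.** Fix $A_1$ with $\mathbb E[A_1A_1^\top]\preceq\Gamma$, and an independent $G\sim\mathcal N(0,I_k)$. Let $q$ be Borel with $|q|\le1$ and $\mathbb E[q(A_1)A_1]=0$. For $\delta>0$, put

$$\chi(G)=\delta G_1^{-1}\mathbf 1\{|G_1|\ge\delta\}.$$

For each sign, take $\alpha=\pm ce_1$ and $A_2=\sqrt{\gamma'}G$, and reweight the distribution of $(A_1,G)$ by $1\pm q(A_1)\chi(G)$.

Since $\chi$ is odd and bounded by one, these weights define probability distributions and preserve the second moments of $A_1$ and of $G$. The cross moment is $\pm\mathbb E[q(A_1)A_1]\,\mathbb E[\chi(G)G]^\top=0$. Both shifts are therefore admissible.

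Let $\mathfrak R(f)<\infty$ and $\Delta=W-f(Z+A_1,U+\sqrt{\gamma'}G)$. Averaging the two risks, first with $q=0$ to see that $\Delta\in L^2$ and then with $\pm q$, gives

$$\mathfrak R(f)\ge c^2\gamma'+\mathbb E\Delta^2+2\delta c\sqrt{\gamma'}\,\big|\mathbb E[q(A_1)\mathbf 1\{|G_1|\ge\delta\}\Delta]\big|.\tag{4}$$

The expectations in (4) refer to the unweighted distribution. In particular, $\mathfrak M^\star\ge c^2\gamma'$.

**Passing to an abstaining predictor.** Suppose that $\gamma_n'\to\infty$ and that, at strength $\gamma'_n$, we have $\mathfrak R(f_n)\le c^2\gamma_n'+\nu$. It suffices to prove $V^\star\le\nu$.

Let $N\sim\mathcal N(0,\Gamma)$ be independent of $G$, and put

$$F_n=f_n(Z+N,U+\sqrt{\gamma_n'}G).$$

By (4), this sequence is bounded in $L^2$. Pass to a weakly convergent subsequence with limit $F$. Let $\mathcal H=\sigma(Z,W,N)$. We claim that

$$\mathbb E[F\mid\mathcal H]=g(Z+N)\tag{5}$$

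for a Borel function $g$.

Let $\varphi$ be bounded and $\mathcal H$-measurable, with $\mathbb E[\varphi\mid Z+N]=0$. For Borel $|\psi|\le1$, we have $\mathbb E[\varphi\,\psi(Z+N,G)]=0$. Therefore

$$\big|\mathbb E[\varphi\,\psi(Z+N,G+U/\sqrt{\gamma_n'})]\big|\le2\|\varphi\|_\infty\,\mathbb E\,d_{\rm TV}\big(\mathcal N(U/\sqrt{\gamma_n'},I),\mathcal N(0,I)\big).$$

The right side tends to zero and does not depend on $\psi$. Thus $\mathbb E[\varphi\mid Z+N,U+\sqrt{\gamma_n'}G]\to0$ in $L^1$, and by boundedness also in $L^2$. It follows that $\mathbb E[\varphi F]=0$. Applying this to $\varphi_0-\mathbb E[\varphi_0\mid Z+N]$, for arbitrary bounded $\mathcal H$-measurable $\varphi_0$, proves (5).

Now let $A_1$ have second moment at most $\Gamma$ and a density $w$ with respect to the distribution of $N$. By (4), $\mathbb E[w(N)(W-F_n)^2]\le\nu$. Apply weak lower semicontinuity with the weight $\min\{w(N),j\}$, then conditional Jensen, and then let $j\to\infty$. This gives

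$$\mathbb E(W-g(Z+A_1))^2\le\nu.\tag{6}$$

**Mean-linearity.** Apply (4) with $A_1=N$. For every $q$ allowed there,

$$\big|\mathbb E[q(N)(W-F_n)]\big|\le\frac{\nu}{2\delta c\sqrt{\gamma_n'}}+\sqrt{\nu\,\mathbb P(|G_1|<\delta)} .$$

Let $n\to\infty$ and then $\delta\to0$. We obtain $\mathbb E[q(N)g(Z+N)]=0$ for all bounded $q$ with $\mathbb E[q(N)N]=0$.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence there is an $\ell$ with $\mathbb Eg(Z+a)=\ell^\top a$ for $\mathcal N(0,\Gamma)$-almost every $a$.

To remove the exceptional set, fix $\epsilon\in(0,1)$. Let $g_\epsilon(z)=\mathbb Eg(z+\epsilon N)$ where this integral converges absolutely, and let $g_\epsilon(z)=0$ elsewhere. If $\mathbb E[A_1A_1^\top]\preceq(1-\epsilon^2)\Gamma$, then (6) applies to the independent sum $A_1+\epsilon N$. By Jensen's inequality, $\mathcal R_{(1-\epsilon^2)\Gamma}(g_\epsilon)\le\nu$.

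For $a\in\operatorname{range}\Gamma$, let $A_1$ equal $a$ with small probability and zero otherwise. Then (6) shows that $g(Z+a+\epsilon N)\in L^2$. Fubini's theorem gives $\mathbb Eg_\epsilon(Z+a)=\ell^\top a$, so $g_\epsilon$ is mean-linear. By (3), $V^\star\le\nu/(1-\epsilon^2)$. Letting $\epsilon\to0$ proves (a).

**Part (b).** Linear functions are mean-linear, so $V^\star\le V_{\rm lin}$.

Suppose $t\ge1$. Then $\Gamma\succ0$, and every mean-linear $g$ has the form $g(z)=\ell^\top z+h(z)$ with $h$ null. Take $A_1=Z'+D$, where $Z'$ is an independent copy of $Z$ and $D\sim\mathcal N(0,\Gamma-\Sigma_Z)$ is independent of $Z'$.

If $\mathcal R_\Gamma(g)<\infty$, then $h(Z+Z'+D)\in L^2$. This variable has conditional mean zero given $(Z',D)$, and also given $(Z,W,D)$. It is therefore orthogonal to both $\ell^\top A_1$ and $W-\ell^\top Z$. Hence

$$\mathcal R_\Gamma(g)\ge\mathbb E(W-\ell^\top Z)^2+\ell^\top\Gamma\ell+\mathbb Eh(Z+A_1)^2\ge V_{\rm lin}.$$

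For $0<t<1$, apply this to $\Gamma/t$, which defines the same mean-linear class and a value of $V_{\rm lin}$ that is no smaller. Then (3) gives $\mathcal R_\Gamma(g)\ge t\,\mathcal R_{\Gamma/t}(g)\ge tV_{\rm lin}$. The case $t=0$ is trivial. ∎

### B.2 Proof of Theorem 3.2

We need to prescribe the conditional mean of $\alpha^\top A_2$ without changing the second moment of $A$ given $\alpha$. The following lemma makes this possible.

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^2\to\mathbb R^2$ of degree at most two. For $P\in\mathcal P$ with homogeneous parts $P^{(0)},P^{(1)},P^{(2)}$, define

$$\mathcal DP=\tfrac12\operatorname{div}P^{(1)}+\tfrac13\operatorname{div}P^{(2)} .$$

This operator annihilates constants and lowers degrees. If $P(x)=\lambda(x)x$ with $\lambda$ affine, then $\mathcal DP=\lambda$.

Let $B$ be uniform on $\{x\in\mathbb R^2:1\le|x|^2\le3\}$. Then $\mathbb EB=0$ and $\mathbb E[BB^\top]=I_2$.

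**Lemma B.1.** *Let $\mathcal F$ be a $\sigma$-field independent of $B$. Let $T\in\mathbb R^2$ be $\mathcal F$-measurable with $|T|\le1/2$, and put $a=T+B$ and $\mathcal G=\sigma(\mathcal F,B)$. For every bounded $\mathcal G$-measurable $\phi$, there is a $\mathcal G$-measurable $w\in\mathbb R^2$ such that*

$$w^\top a=\phi,\qquad |w|\le K_0\|\phi\|_\infty,$$

$$\mathbb E[w^\top P(a)\mid\mathcal F]=\mathbb E[\phi\,\mathcal DP(a)\mid\mathcal F]\quad\text{for all }P\in\mathcal P .$$

*Here $K_0$ is an absolute constant.*

*Proof.* Put $x^\perp=(-x_2,x_1)$ and $JP(x)=P(x)^\top x^\perp$. The kernel of $J$ consists of the maps $\lambda(x)x$ with $\lambda$ affine. On this kernel, the random linear functional

$$\Lambda(P)=\mathbb E\Big[\phi\Big(\mathcal DP(a)-\frac{a^\top P(a)}{|a|^2}\Big)\,\Big|\,\mathcal F\Big]$$

vanishes.

Fix $P_1,\dots,P_r$ such that the polynomials $Q_j=JP_j$ form a basis of $J\mathcal P$. The matrix $\mathsf G(y)=(\mathbb E[Q_i(y+B)Q_j(y+B)])_{ij}$ is continuous in $y$. It is positive definite, because a nonzero polynomial cannot vanish on an annulus. Its inverse is thus bounded on $|y|\le1/2$. Set

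$$\theta=\mathsf G(T)^{-1}(\Lambda(P_j))_j,\qquad w=\phi\,\frac a{|a|^2}+\sum_j\theta_jQ_j(a)\,a^\perp .$$

Clearly $w^\top a=\phi$. The bound on $|w|$ follows from $1/2\le|a|\le3$. The last identity holds for each $P_j$ by the choice of $\theta$, and on $\ker J$ because $\Lambda$ vanishes there. ∎

**Construction of the shift.** Put $\tau=\frac t{t-1}\|\Sigma_U\|_{\rm op}$. The inequality $(x+y)^2\le tx^2+\frac t{t-1}y^2$ gives

$$\Omega:=(\Gamma\oplus\tau I_k)-\operatorname{Cov}(\eta)\succeq0 .$$

Identify the range $\mathcal V$ of $\Pi$ with $\mathbb R^2$. Regard $\mathcal V$ and $\ell_\star$ as lying in $\mathbb R^d$, and extend $\Pi$ accordingly. Choose an orthonormal basis $(o_j)$ of $\mathbb R^d$ whose first three vectors span a space containing $\Omega^{1/2}\operatorname{span}(\ell_\star,\mathcal V)$. With independent random signs $\epsilon_j$, let

$$D=\Omega^{1/2}\sum_j\epsilon_jo_j .$$

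Then $D$ is centered with covariance $\Omega$, and $|x^\top D|^2\le3x^\top\Omega x$ for $x\in\operatorname{span}(\ell_\star,\mathcal V)$. Since $\ell_\star^\top\Gamma\ell_\star\le V_{\rm lin}\le b_W^2$, we get

$$|\Pi D|\le\sqrt{3\tau},\qquad|\ell_\star^\top D|\le\sqrt3\,b_W .$$

Let $(\eta',W')$ be a copy of $(\eta,W)$, and put $W_\star'=W'-\ell_\star^\top Z'$. Take this copy, $D$ and $B\in\mathcal V$ mutually independent. With $\sigma^2=\gamma'-\tau$, define

$$A=\eta'+D+\sigma B .$$

This shift is centered, and its second moment is

$$M'=(\Gamma\oplus\tau I_k)+\sigma^2\Pi\preceq M_{\rm test}.$$

Let $\mathcal F$ be generated by $(\eta',W',D)$, and let $T=\Pi(\eta'+D)/\sigma$. For large $K$, condition (2) ensures $\sigma^2\ge\gamma'/2$ and $|T|\le1/2$. In the notation of the lemma, $\Pi A=\sigma a$.

**Construction of the parameter.** Define

$$q=\ell_\star^\top A_1-W_\star' .$$

Then $|q|\le4b_W$ and $\mathbb Eq=0$. The normal equation $\mathbb E[ZW_\star]=\Gamma\ell_\star$ and the block structure of $M'$ give

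$$\mathbb E[qA_1]=0,\qquad\mathbb E[qA_2]=-\rho .$$

Put $v_0=-\rho/\gamma'\in\mathcal V$ and $\phi=q-v_0^\top\Pi A$. Since $M'v_0=\gamma'v_0$, we have

$$\mathbb E\phi=0,\qquad\mathbb E[\phi A]=0.\tag{7}$$

Moreover, $|\rho|\le\sqrt\tau\,b_W$ and $|\Pi A|\le3\sqrt{\gamma'}$, so $|\phi|\le7b_W$.

Take $w$ from Lemma B.1 and let $v=v_0+w/\sigma$. Then $v^\top\Pi A=q$. By (2), for $K$ large enough,

$$|v|\le\frac{(1+7\sqrt2K_0)\,b_W}{\sqrt{\gamma'}}\le\frac c2 .$$

Let $e_1,e_2$ be the coordinate vectors of $\mathcal V$. Conditionally on $\mathcal G$, draw $\alpha$ with

$$\mathbb P(\alpha=\pm ce_j\mid\mathcal G)=\frac14\pm\frac{v_j}{2c},\qquad j=1,2.$$

Then $\mathbb E[\alpha\mid\mathcal G]=v$, and hence

$$\mathbb E[\alpha^\top A_2\mid\mathcal G]=q.\tag{8}$$

**Admissibility.** We claim that $\mathbb E[w_j\,p(A)]=0$ for every polynomial $p$ of degree at most two. It suffices to consider $p(A)=p_1\,p_2(a)$, where $p_1$ is a monomial in the coordinates of $A$ orthogonal to $\mathcal V$ and $p_2$ is a monomial. Since $p_1$ is $\mathcal F$-measurable and integrable, the lemma gives

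$$\mathbb E[w_j\,p(A)]=\mathbb E[\phi\,p_1\,\mathcal D(p_2e_j)(a)].$$

The factor $p_1\mathcal D(p_2e_j)(a)$ is zero if $p_2$ is constant, and is affine in $A$ otherwise. The claim follows from (7).

Consequently $\mathbb E[v_j(AA^\top-M')]=0$, and thus

$$\mathbb E[AA^\top\mid\alpha]=M' .$$

For each value of $\alpha$, the conditional distribution of $A$ is therefore admissible. So $\mathfrak R(f)$ is at least the average risk of $f$ under our joint distribution of $(\alpha,A)$.

**The Bayes predictor.** Let $X=\eta+A$, and let $\Delta=W_\star+\alpha^\top A_2-\ell_\star^\top A_1$ be the residual of the linear predictor $\ell_\star^\top z$. By (8),

$$\mathbb E[\Delta\mid\mathcal G,\eta,W]=W_\star-W_\star' .$$

Exchanging $(\eta,W)$ with $(\eta',W')$ changes the sign of this difference and leaves $X=\eta+\eta'+D+\sigma B$ unchanged. Hence $\mathbb E[\Delta\mid X]=0$. Every Borel $f$ therefore satisfies

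$$\mathfrak R(f)\ge\mathbb E\Delta^2=\mathbb EW_\star^2+\ell_\star^\top\Gamma\ell_\star+c^2\gamma'=V_{\rm lin}+c^2\gamma' .$$

The linear predictor attains this value, which proves (a).

**Part (b).** Put $r=\epsilon\sqrt{\gamma'}$, $p=\mathbb P(|\zeta|>r)$ and $\delta=\mathbb E[|\zeta|^2\mathbf 1\{|\zeta|>r\}]$. For $r\ge1$, we have $p\le\delta$.

Condition $\zeta$ on $|\zeta|\le r$ and center it. The resulting distribution is bounded by $2r$, and its covariance differs from that of $\zeta$ by $O(\delta)$. Its values of $t$, $\ell_\star$ and $V_{\rm lin}$ also differ by $O(\delta)$, since they are locally Lipschitz in the covariance. Denote its linear intercept by $\tilde V$.

For small fixed $\epsilon$ and large $\gamma'$, this distribution satisfies (2). Construct $(\alpha,A)$ for it as above, and use this pair against the original noise.

Conditionally on $|\zeta|\le r$, every predictor has average risk at least $c^2\gamma'+\tilde V$, because the centering can be absorbed into the predictor. Conditionally on any value of $\zeta$, the average risk is at least

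$$\mathbb E\operatorname{Var}(\alpha^\top A_2\mid\mathcal G)=c^2\gamma'-\mathbb Eq^2\ge c^2\gamma'-2\tilde V .$$

Combining the two bounds gives

$$\mathfrak M^\star\ge c^2\gamma'+(1-3p)\tilde V\ge\mathfrak M-O(\delta).\qquad∎$$

### B.3 Proof of Theorem 3.3

**The instance for part (a).** Let $s=2m$, and let $Z$ be uniform on $\{\pm e_1,\dots,\pm e_{2m}\}$. Set $W=1$ if $Z=\pm e_j$ with $j\le m$, and $W=-1$ otherwise. Let $U$ be an independent vector of random signs, and let $\Gamma=t\Sigma_Z$.

Then $\ell_\star=0$, $\rho=0$ and $\mathfrak M=c^2\gamma'+1$. Every admissible shift has $\mathbb E|A_1|^2\le t$. We construct a null function that approximately recovers $W$ under shifts of norm at most $r<1$, and is approximately zero under all other shifts.

**A null function on the lattice.** Let $O$ be a uniformly random $m\times m$ signed permutation matrix. For $(x,y)\in\mathbb Z^m\times\mathbb Z^m$, define

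$$H(x,y)=(-1)^{\sum_iy_i}\;\mathbb P\big(\|x-Oy\|_1=1\big).$$

This function has three properties:

1. $H(Z)=W$.
2. $\mathbb EH(n+Z)=0$ for all $n\in\mathbb Z^{2m}$.
3. $\mathbb EH(n+Z)^2\le2/m$ for all $n\in\mathbb Z^{2m}\setminus\{0\}$.

The first is immediate. For the second, fix $O$ and $n=(x,y)$. For each $u\in\{\pm e_1,\dots,\pm e_m\}$, pair the neighbors $(x,y+u)$ and $(x-Ou,y)$. They have the same indicator in the definition of $H$ and opposite signs, so their contributions cancel.

For the third property,

$$\mathbb EH(n+Z)^2\le\mathbb E|H(n+Z)|=\mathbb P(\|x-Oy+u\|_1=1),$$

where $u$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$ and independent of $O$. If $x-Oy\ne0$, at most two values of $u$ satisfy the equality.

Also, $\mathbb P(x=Oy)\le1/(2m)$ for $n\ne0$. This is clear if $y=0$. If $y$ has $j\ge1$ nonzero entries, its orbit has at least $2^j\binom mj\ge2m$ elements. The total probability is thus at most $3/(2m)$.

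**Extension to real shifts.** Fix $r\in(0,1)$ and put

$$g(z)=\sum_{n\in\mathbb Z^{2m}:\,|z-n|\le r}H(n).$$

A ball of radius $r$ contains at most $N_r=2^{(1-r)^{-2}}$ lattice points, in every dimension. Indeed, if the ball with center $a$ contains one, then $\sum_i\operatorname{dist}(a_i,\mathbb Z)^2<1$. Each coordinate of a lattice point in the ball has at most two possible values, and has two only if $\operatorname{dist}(a_i,\mathbb Z)\ge1-r$.

Since $Z$ is a lattice vector,

$$g(Z+a)=\sum_{n:\,|a-n|\le r}H(n+Z).$$

Property 2 shows that $g$ is null. The term $n=0$ occurs exactly when $|a|\le r$, so properties 1 and 3 give

$$\|W-g(Z+a)\|_{L^2}\le\mathbf 1\{|a|>r\}+N_r\sqrt{2/m}.$$

By the inequalities of Minkowski and Markov,

$$\mathcal R_\Gamma(g)^{1/2}\le\sqrt t/r+N_r\sqrt{2/m}.$$

Choose $r$ close to one and then $m$ large. This gives $V^\star\le t+\varepsilon$, and the upper bound in Appendix B.1 proves (a).

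**A perturbation criterion.** Suppose that $h$ is bounded and null, and that

$$\kappa:=\inf_{\mathbb E[A_1A_1^\top]\preceq\Gamma}\mathbb E[W_\star h(Z+A_1)]>0.\tag{9}$$

The function $g(z)=\ell_\star^\top z+\lambda h(z)$ is mean-linear, and $h(Z+A_1)$ is orthogonal to $A_1$. For small $\lambda>0$, we obtain

$$V^\star\le\mathcal R_\Gamma(g)\le V_{\rm lin}-2\lambda\kappa+\lambda^2\|h\|_\infty^2<V_{\rm lin}.$$

**Part (b).** Choose $u\in\mathbb R^s$ with $u^\top\Sigma_Zu=1$ and $u^\top\Gamma u=t$. The prescribed covariance determines $\theta=\mathbb E[W_\star u^\top Z]$ and $\sigma_0^2=\mathbb EW_\star^2$. By nonsingularity, $\sigma_0^2>\theta^2$.

It suffices to specify a bounded pair $(u^\top Z,W_\star)$ with these moments. The remaining coordinates can then be formed as linear combinations of this pair and further independent random signs, so as to match the full covariance.

Define $p(x)=1-x^2$ on $[-1,1]$, and extend it by $p(x+2)=-p(x)$. Then $p(x)\ge1-x^2$ on $\mathbb R$. Indeed, the difference is $2(|x|-1)^2$ for $1\le|x|\le3$, and $p\ge-1$ everywhere. Let $\epsilon_1,\epsilon_2$ be independent random signs.

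*Case $\theta\ne0$.* Take

$$u^\top Z=\epsilon_1,\qquad W_\star=\theta\epsilon_1+(\sigma_0^2-\theta^2)^{1/2}\epsilon_2,\qquad h(z)=\theta\,p(u^\top z-1).$$

Then $h(Z+a)=\theta\epsilon_1p(u^\top a)$. Thus $h$ is null, and (9) holds with $\kappa\ge\theta^2(1-t)$.

*Case $\theta=0$.* The primitive $P(x)=\int_0^xp$ also satisfies $P(x+2)=-P(x)$, since $\int_0^2p=0$. For $\delta>0$, put $\mu=\sqrt{1+\delta^2}$ and take

$$u^\top Z=(\epsilon_1+\delta\epsilon_2)/\mu,\qquad W_\star=\sigma_0\epsilon_1\epsilon_2,\qquad h(z)=P(\mu u^\top z-1).$$

Then $h(Z+a)=\epsilon_1P(\mu u^\top a+\delta\epsilon_2)$, so $h$ is null. Moreover,

$$\mathbb E[W_\star h(Z+A_1)]=\frac{\sigma_0}2\,\mathbb E\int_{-\delta}^\delta p(\mu u^\top A_1+x)\,dx\ge\sigma_0\delta\Big(1-\mu^2t-\frac{\delta^2}3\Big).$$

This is positive for small $\delta$, so (9) holds again. ∎

### B.4 Proof of Proposition 3.4

**No real zero.** Let $g(z)=\ell^\top z+h(z)$ with $h$ null and $\mathcal R_\Gamma(g)<\infty$. We show that $h=0$ Lebesgue-almost everywhere. The shift $A_1\sim\mathcal N(0,\Gamma)$ then gives $\mathcal R_\Gamma(g)\ge V_{\rm lin}$.

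By (3) and $\Gamma\succ0$, we have $\mathbb E|h(Z+a)|=O(1+|a|)$. Choose $r_0$ with $\mathbb P(|Z|\le r_0)\ge1/2$. Then

$$\int_{|z-a|\le1}|h(z)|\,dz\le2\int_{|y-a|\le r_0+1}\mathbb E|h(Z+y)|\,dy=O(1+|a|).$$

Thus $h$ is a tempered distribution. For every Schwartz function $\varphi$, the convolution $F=h*\varphi$ satisfies $|F(x)|\le K_\varphi(1+|x|)$. By Fubini's theorem, $\mathbb EF(x+Z)=0$ for all $x$.

Fix $\omega\in\mathbb R^s$ and put $z_0=\mathbb Ee^{i\omega^\top Z}\ne0$. Choose a Schwartz function $\psi$ whose Fourier transform equals one on the unit ball. Define

$$\psi_\epsilon(x)=\epsilon^s\psi(\epsilon x)e^{i\omega^\top x},\qquad L(x)=\psi_\epsilon(x)-z_0^{-1}\mathbb E\psi_\epsilon(x+Z).$$

For small $\epsilon$,

$$\|L\|_1\le|z_0|^{-1}\,\mathbb E\|\psi-\psi(\cdot+\epsilon Z)\|_1<1 .$$

Also, $m_1=\int|x||L(x)|\,dx$ is finite because $\mathbb E|Z|<\infty$.

Suppose that $\hat\varphi$ is supported in the ball of radius $\epsilon$ around $\omega$. Then $F*\psi_\epsilon=F$, and hence $F*L=F$. Iterating $j$ times gives

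$$|F(x)|\le K_\varphi\big((1+|x|)\|L\|_1^j+j\,m_1\|L\|_1^{j-1}\big)\to0 .$$

So $\hat h$ vanishes near $\omega$. Since $\omega$ was arbitrary, $h=0$ almost everywhere.

**A real zero.** Suppose that $\mathbb Ee^{i\omega^\top Z}=0$. Both $\cos(\omega^\top z)$ and $\sin(\omega^\top z)$ are null. Let $h$ be one of them for which $h(Z)$ is not almost surely zero. Let $W$ be $h(Z)$ plus an independent random sign, and take $\Gamma=\gamma\Sigma_Z$.

Write $h(Z)=h_1+h_2$, where $h_1$ is the $L^2$ projection onto linear functions of $Z$. With $\lambda=\gamma/(1+\gamma)$, we have $\mathbb E[W_\star\mid Z]=\lambda h_1+h_2$. Since $|h(z+a)-h(z)|\le|\omega^\top a|$, every admissible shift satisfies

$$\mathbb E[W_\star h(Z+A_1)]\ge\lambda\|h_1\|_{L^2}^2+\|h_2\|_{L^2}^2-\big(\lambda\|h_1\|_{L^2}+\|h_2\|_{L^2}\big)\sqrt{\gamma\,\omega^\top\Sigma_Z\omega}.$$

The right side is positive once the square root is smaller than each nonzero number among $\|h_1\|_{L^2}$ and $\|h_2\|_{L^2}$. Thus (9) holds for small $\gamma>0$, and $V^\star<V_{\rm lin}$. ∎
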